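# On the Convergence of Stochastic Iterative Algorithms with a Vanishing Contraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Jaakkola, Jordan, and Singh (1994) covers asynchronous stochastic iterations whose mean update contracts a maximum norm by a fixed factor $\gamma<1$. We let the factor be random and tend to one, and ask how fast it may do so. Our theorem keeps the original noise assumptions, permits any order of updates, and includes the case of a fixed factor. Its condition is also necessary for every deterministic schedule with comparable learning rates and nondecreasing factors. For learning rates $n^{-p_1},\dots,n^{-p_N}$ and factors $1-n^{-q}$ we find the exact threshold for $q$, which depends on the largest gap between consecutive exponents. As an application we treat Q-learning with a discount factor that increases to one.

&nbsp;

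A learner that revises its predictions on the basis of its other predictions needs a mechanism that removes old errors. In discounted dynamic programming (DP) the mechanism is the discount factor $\gamma$: a full update removes a fraction $1-\gamma$ of the largest error. A learner interested in the long run may let $\gamma$ approach one as it gains experience. The removal of errors then weakens while sampling continues to create new ones.

For a fixed factor, Jaakkola, Jordan, and Singh (1994) and Tsitsiklis (1994) proved convergence with probability one (w.p.1) under any order of updates. Later versions admit a vanishing bias (Singh, Jaakkola, Littman, & Szepesvári, 2000), a summable bias and growing variances (Karandikar & Vidyasagar, 2021), and, with a common learning rate, other moment conditions (Nguyen, Nguyen, Nguyen, & Maguluri, 2026). Results that dispense with contraction in the maximum norm use further structure. Examples are a monotone operator with a unique fixed point (Tsitsiklis, 1994; Yu & Bertsekas, 2013) and synchronous updates of a fixed nonexpansive map (Bravo & Cominetti, 2024).

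This paper treats contraction factors $\gamma_n$ that may tend to one, with no structure beyond that of the 1994 theorem. The closest earlier results concern synchronous updates. Jin, Gummadi, Zhou, and Blanchet (2024) and Jiao, Woo, Li, Joshi, and Chi (2026) bound the sample complexity of Q-learning with bounded rewards and particular increasing discount factors. Bravo and Cominetti (2024) obtain convergence from a summability condition on the averaged noise, the counterpart of the special case $\sum_k r_k<\infty$ below. Our results allow arbitrary asynchrony, random parameters, and noise with only a finite variance, and they come with matching necessary conditions.

We first describe Q-learning with a changing discount factor. We then state the general theorem and apply it to this algorithm. Next we show that its condition cannot be weakened, and find the exact condition for learning rates of different orders. The proofs of sufficiency are collected at the end.

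## Markov decision problems

Consider a Markov decision problem with finitely many states $i$ and actions $u$, transition probabilities $p_{ij}(u)$, and expected costs $\bar c_i(u)$. For $\gamma\in[0,1)$ the optimal Q-values solve

$$Q^*_\gamma(i,u)=\bar c_i(u)+\gamma\sum_j p_{ij}(u)\min_v Q^*_\gamma(j,v). \tag{1}$$

We use the following facts (Blackwell, 1962; Puterman, 1994). A single stationary policy is optimal for all $\gamma$ close to one, so $Q^*_\gamma$ is a rational function of $\gamma$ there. As $\gamma\to1$, the quantity $(1-\gamma)\min_uQ^*_\gamma(i,u)$ tends to the optimal average cost from state $i$.

Write $x=(i,u)$, and let $P_n$ be the $\sigma$-field of the past at step $n$. Q-learning with a changing discount factor is the iteration

$$Q_{n+1}(x)=(1-\alpha_n(x))Q_n(x)+\alpha_n(x)\Big[\phi(\gamma_n)c_n(x)+\gamma_n\min_vQ_n(j_n(x),v)\Big]. \tag{2}$$

Here $\alpha_n(x)\in[0,1]$ and $\gamma_n\in[0,1)$ are $P_n$-measurable, and $\alpha_n(x)=0$ if $x$ is not updated. Given $P_n$, the cost $c_n(x)$ has mean $\bar c_i(u)$ and bounded variance, and the successor $j_n(x)$ has law $p_{i\cdot}(u)$. One takes $\phi(\gamma)=1-\gamma$ to estimate average costs and $\phi=1$ to estimate total costs.

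The difficulty is already present with one state, several actions, costs of mean zero, and $\phi=1$. The error $\Delta_n=-Q_n$ then obeys

$$\Delta_{n+1}(x)=(1-a_n(x))\Delta_n(x)+a_n(x)\gamma_n\max\Delta_n+\zeta_n(x), \tag{3}$$

where $a_n=\alpha_n$, $\zeta_n=-\alpha_nc_n$, and $\max$ denotes the largest coordinate of a vector. Noise of mean zero biases the maximum upward (Thrun & Schwartz, 1993), and the contraction must be strong enough to cancel this bias. We call (3), started with all coordinates equal to one, the *test process*.

## A convergence theorem and its application to Q-learning

Let $S$ be a set of $N$ coordinates and let $\|\cdot\|$ be the maximum norm. A weighted maximum norm reduces to this one by rescaling the coordinates. We write $\mathrm E_n$ and $\mathrm{Var}_n$ for moments conditional on $P_n$.

A *schedule* consists of $P_n$-measurable variables $a_n(x)\in[0,1]$, $\sigma_n(x)\ge0$, and $\gamma_n\in[0,1]$ such that, for every $x$,

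$$\sum_na_n(x)=\infty,\qquad\sum_n\sigma_n^2(x)<\infty\qquad\text{w.p.1.}$$

Put $\epsilon_n=1-\gamma_n$. A *relaxation process* with this schedule is an adapted sequence $\Delta_n\in\mathbb R^S$ satisfying

$$|\mathrm E_n\Delta_{n+1}(x)|\le(1-a_n(x))|\Delta_n(x)|+a_n(x)\big[\gamma_n\|\Delta_n\|+\epsilon_n\kappa_n\big]+b_n(1+\|\Delta_n\|), \tag{4}$$

$$\mathrm{Var}_n\Delta_{n+1}(x)\le C\sigma_n^2(x)(1+\|\Delta_n\|)^2. \tag{5}$$

Here $C>0$ is a constant. The bias terms $\kappa_n,b_n\ge0$ are adapted, with $\kappa_n\to0$ and $\sum_nb_n<\infty$ w.p.1.

The *mass* of $x$ on an interval of time is the sum of $a_n(x)$ over that interval. We divide time into *sweeps* $I_k=[T_k,T_{k+1})$, starting from $T_0=0$ and ending each sweep as soon as every coordinate has mass at least one on it. The *margin*, *noise*, and *load* of a sweep are

$$g_k=\min_{n\in I_k}\epsilon_n,\qquad s_k=\Big(\sum_{n\in I_k}\sum_x\sigma_n^2(x)\Big)^{1/2},\qquad L_k=\sum_{n\in I_k}\max_xa_n(x)\ge1 .$$

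The bias that the noise can create in one sweep is measured by

$$r_k=\min\Big\{\frac{s_k^2}{g_k},\ s_k\sqrt{L_k}\Big\}, \tag{6}$$

where a quotient with denominator zero is $+\infty$. We call a nonnegative sequence $t_k$ *negligible* if

$$\lim_{i\to\infty}\ \sup_{j\ge i}\ \frac{t_i+\dots+t_j}{1+g_i+\dots+g_j}=0. \tag{7}$$

**Theorem 1** *A relaxation process converges to zero w.p.1 if the following hold w.p.1:*

1) $\sum_kg_k=\infty$.

2) *The sequence $r_k$ is negligible.*

*In particular, condition 2) holds if $s_k/g_k\to0$ or if $\sum_kr_k<\infty$.*

The proof follows the conclusions. Since $s_k\to0$, both conditions hold automatically when $\gamma_n=\gamma<1$.

This special case contains Theorem 1 of Jaakkola et al. (1994), with learning rates in $[0,1]$.¹ Their process is $\Delta_{n+1}=(1-\alpha_n)\Delta_n+\beta_nF_n$, where both rates have infinite sum and finite sum of squares, $\mathrm E_n\beta_n\le\mathrm E_n\alpha_n$, and

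$$|\mathrm E\{F_n(x)\mid P_n,\beta_n\}|\le\gamma\|\Delta_n\|,\qquad\mathrm{Var}\{F_n(x)\mid P_n,\beta_n\}\le C(1+\|\Delta_n\|)^2.$$

Take $a_n=\mathrm E_n\alpha_n$ and $\sigma_n^2=\mathrm E_n(\alpha_n^2+\beta_n^2)$. These form a schedule by Lévy's extension of the Borel–Cantelli lemma. Conditioning first on $\beta_n$ gives (4), and bounding the variance by $\mathrm E_n(\beta_nF_n-\alpha_n\Delta_n)^2$ gives (5). The term $\kappa_n$ covers the extension by Singh et al. (2000).

> ¹ The 1994 statement omits a bound on the rates, but some bound is needed. For $n\ge2$ let $\alpha_n=1/n+3nB_n$, with independent indicators $B_n$ of mean $n^{-2}$, and let $\beta_n=4/n$ and $F_n=\Delta_n/2$. With probability $1/2$ all $B_n$ vanish, and then $\Delta_{n+1}=(1+1/n)\Delta_n$.

**Theorem 2** *In algorithm (2), suppose that*

1) *$\gamma_n$ is nondecreasing and tends to one w.p.1;*

2) *$a_n=\sigma_n=\alpha_n$ and $\gamma_n$ form a schedule satisfying the conditions of Theorem 1;*

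3) *either $\phi(\gamma)=1-\gamma$, or $\phi=1$ and $Q^*_\gamma$ stays bounded as $\gamma\to1$.*

*Then $Q_n\to\lim_{\gamma\to1}\phi(\gamma)Q^*_\gamma$ w.p.1. For $\phi(\gamma)=1-\gamma$, the estimate $\min_uQ_n(i,u)$ converges to the optimal average cost from $i$, whatever the chain structure of the problem.*

**Proof.** Let $f(\gamma)=\phi(\gamma)Q^*_\gamma$. Near one, $f$ is bounded and rational, hence Lipschitz. By (1) it is also Lipschitz on compact subsets of $[0,1)$. Put $\gamma_{-1}=\gamma_0$ and

$$\Delta_n=Q_n-f(\gamma_{n-1}),\qquad b_n=\|f(\gamma_n)-f(\gamma_{n-1})\|.$$

Because $\gamma_n$ is monotone, $\sum_nb_n<\infty$. The conditional mean of the bracket in (2) is a $\gamma_n$-contraction of $Q_n$ with fixed point $f(\gamma_n)$, which gives (4) with $\kappa_n=0$. Boundedness of $f$ gives (5). Theorem 1 now applies. □

For a different approach to multichain average-cost problems, by decomposition, see Yu and Heidt (2026).

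As an example, let every pair be updated at bounded intervals with learning rate $n^{-p}$, where $1/2<p<1$, and let $\gamma_n=1-n^{-q}$ with $q>0$. (With power laws we start at time $n=2$.) Then $L_k$ is bounded, and $T_k$, $s_k$, $g_k$ have orders $k^{1/(1-p)}$, $T_k^{-p/2}$, $T_k^{-q}$. The two conditions become

$$q\le1-p,\qquad q<p/2. \tag{8}$$

The corner of this region is $p=2/3$, $q=1/3$. Up to logarithms, these exponents appear in one of the synchronous schedules of Jiao et al. (2026).

## Necessity of the conditions

**Theorem 3** *Conditions 1) and 2) of Theorem 1 are exact in the following two senses.*

1) *Fix a deterministic schedule with $N\ge2$, bounded loads, and positive nondecreasing $\gamma_n$. All relaxation processes with this schedule converge to zero w.p.1 if and only if both conditions hold.*

2) *Fix numbers $g_k\in[0,1)$, $s_k>0$, and $L_k\ge3$, with $g_k\to0$ and $\sum_ks_k^2<\infty$. Consider all relaxation processes whose $k$th sweep has margin at least $g_k$, noise at most $s_k$, and load at most $L_k$. They all converge to zero w.p.1 if and only if these numbers satisfy both conditions.*

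*In each case, if a condition fails, a test process with independent Gaussian noise is a counterexample.*

In particular, (8) is necessary for Q-learning itself, with $\phi=1$, one state, two actions, and a deterministic order of updates.

We need two lemmas. A *noise array* is a family of $P_{n+1}$-measurable variables $\zeta_n(x)$ with $\mathrm E_n\zeta_n(x)=0$ and $\mathrm E_n\zeta_n^2(x)\le\sigma_n^2(x)$. A test process driven by a noise array is a relaxation process. For a deterministic schedule, Jensen's inequality shows that $y_n=\mathrm E\Delta_n$ satisfies

$$y_{n+1}(x)\ge(1-a_n(x))y_n(x)+a_n(x)\gamma_n\max y_n . \tag{9}$$

In particular $\mathrm E\Delta_n\ge0$.

**Lemma 1** *Let the schedule be deterministic.*

1) *Suppose time is divided into finite deterministic blocks with mutually independent noises, and at most one vector $\zeta_n$ is nonzero in each block. If the test process converges to zero w.p.1, then $\mathrm E\Delta_n\to0$.*

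2) *Let $y$ satisfy (9) on $[m,n)$. Let $A(x)$ be the mass of $x$ and $\bar\epsilon$ the largest $\epsilon_t$ on this interval. If $y_m(x)\ge z$, then*

$$y_n(x)\ge z\prod_{m\le t<n}(1-a_t(x)\epsilon_t)\ge z-|z|\,\bar\epsilon A(x). \tag{10}$$

*If also $y_m(x')\ge z'\ge z$ and $A(x)\ge1$, then*

$$y_n(x)\ge\frac{z+z'}2-|z'|\,\bar\epsilon\,(1+A(x')). \tag{11}$$

**Proof.** The Efron–Stein inequality (Steele, 1986) bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling each variable. Each step of (3) is nonexpansive in $\Delta_n$. Resampling a block therefore changes $\Delta_n(x)$ by at most the sum of $\|\zeta_t\|+\|\zeta_t'\|$ over that block, where $\zeta'$ is the new noise. Hence

$$\mathrm{Var}\,\Delta_n(x)\le2\sum_t\sum_{x'}\sigma_t^2(x')<\infty .$$

If $\Delta_n\to0$ w.p.1, Chebyshev's inequality shows that the means are bounded. The sequence is then bounded in $L^2$, so the means tend to zero.

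For (10), replace $\max y_t$ by $y_t(x)$ in (9). This uses (9) only at the coordinate $x$. Applying the product bound to $x'$ gives

$$\gamma_t\max y_t\ge z'-|z'|\bar\epsilon(1+A(x'))$$

throughout the interval. Insert this into (9) and use $\prod_t(1-a_t(x))\le1/2$ to obtain (11). □

**Lemma 2** *Consider the test process with a deterministic schedule and independent noises $\zeta_n(x)\sim\mathcal N(0,\sigma_n^2(x))$. Let $B\subseteq S$ have at least two elements, and let the interval $I'$ immediately follow the interval $I$. Suppose that*

1) *each $x\in B$ has mass at most $L$ on each interval and mass at least one on $I'$;*

2) *$\epsilon_n\le\bar\epsilon\le1/(48NL)$ on both intervals.*

*Let $s^2=\max_{x\in B}\sum_{n\in I}\sigma_n^2(x)$. If $M$ and $M'$ are the values of $\min_{x\in B}\mathrm E\Delta_n(x)$ at the start of $I$ and at the end of $I'$, then*

$$M'\ge(1-3L\bar\epsilon)M+s/24 .$$

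**Proof.** Let $y_n$ be the conditional mean of $\Delta_n$ given the noise on $I$. It equals $\mathrm E\Delta_n$ at the start of $I$. It satisfies (9) on $I'$, and (9) with $\zeta_n(x)$ added on $I$. Replacing $\max y_n$ by $y_n(x)$, we find that at the end of $I$

$$y(x)\ge(1-L\bar\epsilon)M+Y(x),\qquad x\in B.$$

Here $Y(x)$ is a sum of the $\zeta_n(x)$, $n\in I$, with deterministic weights in $[1/2,1]$.

The $Y(x)$ are independent centered Gaussian variables. All have standard deviation at most $s$, and one has standard deviation at least $s/2$. Thus $Y^*=\max_{x\in B}Y(x)$ satisfies $\mathrm EY^*\ge s/(2\sqrt{2\pi})\ge s/6$ and $\mathrm E|Y^*|\le Ns$. By (11), at the end of $I'$,

$$y(x)\ge(1-L\bar\epsilon)M+\tfrac12(Y(x)+Y^*)-2L\bar\epsilon\,(M+|Y^*|).$$

Taking expectations proves the lemma. □

In both parts of Theorem 3, sufficiency follows from Theorem 1. For necessity we suppose that the Gaussian test process converges to zero w.p.1 and derive the two conditions. Put

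$$M_k=\min_x\mathrm E\Delta_{T_k}(x),\qquad\delta_k=\sup_{n\ge T_k}\|\mathrm E\Delta_n\|.$$

Lemma 1, with blocks of one step, gives $M_k>0$ and $\delta_k\to0$.

**Proof for (1).** If $\epsilon_n$ does not tend to zero, then $g_k$ is bounded away from zero and both conditions hold. Otherwise let $L=\sup_kL_k$. Since $\epsilon_n\le g_{k-1}$ for $n\ge T_k$, Lemma 2 gives, for large $k$,

$$M_{k+2}\ge(1-3Lg_{k-1})M_k+\frac{s_k}{24\sqrt N}.$$

As $0<M_k\to0$, this forces $\sum_kg_k=\infty$. Summing the inequality gives

$$\frac1{24\sqrt N}\sum_{k=i}^js_k\le\delta_i\Big(2+3L+3L\sum_{k=i}^jg_k\Big).$$

So $s_k$ is negligible, and so is $r_k\le\sqrt L\,s_k$. □

**Proof for (2).** Compute $r_k$ from the given numbers, and let

$$J_k=\max\big\{1,\lfloor\min(L_k/3,\ s_k^2/g_k^2)\rfloor\big\},\qquad\alpha^{(k)}=1/\lceil5J_k/s_k^2\rceil .$$

Then $s_k\sqrt{J_k}\ge r_k/3$ and $J_kg_k\le g_k+r_k$.

Use three coordinates, with $\sigma_n=a_n$ and with $\gamma_n=1-g_k$ during sweep $k$. First update coordinates 1 and 2 together, at rate $\alpha^{(k)}$, until each has mass $2J_k$. Then update coordinate 3 alone, at the same rate, until it has mass one. This is a sweep with load $2J_k+1\le L_k$ and squared noise $(4J_k+1)\alpha^{(k)}\le s_k^2$.

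Applying (10) to coordinate 3 shows that $\delta_k\to0$ requires $\sum_kg_k=\infty$.

For large $k$ we have $\alpha^{(k)}\ge s_k^2/(16J_k)$, and Lemma 2 applies $J_k$ times with $B=\{1,2\}$ and $L=1$. After the first part of the sweep, the means of coordinates 1 and 2 are therefore at least

$$M_k+\frac{J_k\sqrt{\alpha^{(k)}}}{24}-3J_kg_k\delta_k\ \ge\ M_k+\frac{r_k}{300}-3\delta_kg_k .$$

Apply (11) to the second part, with $z=M_k-3\delta_kg_k$ and $z'=z+r_k/300$. Since $|z'|\le3\delta_k$,

$$M_{k+1}\ge M_k+r_k/600-6\delta_kg_k .$$

Summing over $k$ shows that $r_k$ is negligible. □

## Convergence with learning rates of different orders

Theorem 3 shows that nothing more can be deduced from bounds on the margin, noise, and load. For a particular schedule with unbounded loads one can do better by using the individual learning rates.

Call a deterministic schedule *regular* if the following hold for some $K_0\ge1$ and all large $n$:

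1) Each of $a_t(x)$, $\sigma_t(x)$, and $\epsilon_t$ is positive and varies by a factor of at most $K_0$ over $n\le t\le2n$.

2) $a_n(x)\le\sigma_n(x)$ for every $x$.

3) $n\,\epsilon_n\min_xa_n(x)\ge1/K_0$.

Square summability and 1) imply that $n\sigma_n^2(x)\to0$. At each time $n$, label the coordinates so that $a_n(1)\le\dots\le a_n(N)$, and define

$$\rho_n(j)=\max_{1\le i<j}\frac{a_n(i+1)}{a_n(i)}\quad(j\ge2),\qquad\rho_n(1)=\rho_n(2).$$

**Theorem 4** *Fix a regular schedule with $N\ge2$. All relaxation processes with this schedule converge to zero w.p.1 if and only if*

$$\max_j\ \frac{\sigma_n^2(j)}{\epsilon_n^2\,\rho_n(j)\,a_n(1)}\longrightarrow0 . \tag{12}$$

**Corollary** *Let $a_n(j)=\sigma_n(j)=n^{-p_j}$, where $N\ge2$ and $1\ge p_1\ge\dots\ge p_N>1/2$. Let $\gamma_n=1-n^{-q}$ with $q>0$, and let $D=\max_i(p_i-p_{i+1})$. All relaxation processes with this schedule converge to zero w.p.1 if and only if*

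$$q\le1-p_1\qquad\text{and}\qquad q<p_N-\frac{p_1-D}{2}.$$

**Proof.** If $q>1-p_1$, the noiseless test process stays away from zero by (10). Otherwise the schedule is regular. Since $a_n^2(j)/\rho_n(j)$ is nondecreasing in $j$, only $j=N$ matters in (12), and $\rho_n(N)=n^D$. □

For example, the exponents $0.7$ and $0.6$ allow exactly $q<0.3$. Inserting a third coordinate with exponent $0.65$ lowers the threshold to $0.275$. As further exponents fill the interval, the threshold decreases to $0.25$, the value supplied by Theorem 1.

The reason is that a large error in a fast coordinate decays before a much slower coordinate can copy it. An intermediate coordinate can copy the error in time and hold it for longer. We use this relay to prove necessity. Sufficiency is proved in the last section.

**Proof of necessity in Theorem 4.** If (12) fails, there are $\theta\in(0,1]$ and infinitely many disjoint intervals $[n,2n)$, each with an index $j$, such that

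$$\sigma_j^2\ge\theta\epsilon^2\rho_ja_1 .$$

Here $a_i,\sigma_i,\rho_i,\epsilon$ and the labels are those at time $n$. Limits below are taken along these $n$, and we discard finitely many of them as needed. Put $h=\epsilon\rho_j$. Then

$$\epsilon\le h\le\frac{n\sigma_j^2}{\theta\,n\epsilon a_1}\to0,\qquad\text{and hence}\qquad na_1\to\infty .$$

*The noise.* Let $\ell_i=\lceil K_0/a_i\rceil$ and $\ell=\ell_1$. Any $\ell_i$ consecutive steps in $[n,2n)$ give coordinate $i$ mass at least one. Fit into $[n,2n)$ as many consecutive *rounds* of $(N+1)\ell$ steps as possible. Their number is of order $na_1$.

At each of the first $\ell$ steps of a round, provided no jump has yet occurred in that round, let $\zeta_t(j)$ equal $h$ or $-h$ with probability $\pi/2$ each, where $\pi=\theta a_1/(K_0^2\rho_j)$. All other noise is zero, and different rounds are independent. This is a noise array, since $\pi h^2\le\sigma_j^2/K_0^2\le\sigma_t^2(j)$. The probability $P$ of a jump in a round satisfies

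$$P=1-(1-\pi)^\ell\ge\frac{\theta}{2K_0\rho_j},\qquad\text{so}\qquad Ph\ge\frac{\theta\epsilon}{2K_0}. \tag{13}$$

Suppose that the test process converges to zero w.p.1. By Lemma 1, $\mathrm E\Delta_t\to0$.

*One round.* Let $M$ be the smallest coordinate of $\mathrm E\Delta_t$ at the start of a round, so that $0\le M=o(1)$. Let $y_t$ be the conditional mean of $\Delta_t$ given the noise of the round. It satisfies (9), except that the jump is added when it occurs.

Coordinate 1 has mass $O(1)$ in the round. By (10) there is a number $M_0=M(1-O(\epsilon))=M-o(\epsilon)$, with $0\le M_0\le M$, such that $y_t(1)\ge\gamma_ty_t(1)\ge M_0$ unless a negative jump has hit coordinate 1. By (9), every coordinate of $y_t$ is then at least $M_0$ as long as no negative jump has occurred. The same bound holds for $\mathrm E\Delta_t$ throughout the round. Just after a jump of $\pm h$, coordinate $j$ of $y$ is at least $M_0\pm h$ and the others are at least $M_0$.

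We now bound $y(1)$ after $N\ell$ steps of the round. Suppose first that $j\ge2$. After a negative jump, $y(1)\ge M_0$. After a positive jump, apply (11) successively to

$$(x,x')=(j-1,j),\ (j-2,j-1),\ \dots,\ (1,2)$$

on consecutive intervals of length $\ell_x$, always with $z=M_0$. In each application $A(x')=O(\rho_j)$ and $z'=o(1)$, so the error term is $o(h)$. Use (10) for the remaining steps. The result is

$$y(1)\ge M_0+(2^{1-j}-o(1))h .$$

Suppose next that $j=1$. After a positive jump, (10) gives $y(1)\ge M_0+h-o(h)$. After a negative jump, apply (11) for $\ell$ steps with $(x,x')=(1,2)$, $z=M_0-h$, and $z'=M_0$. Again $A(x')=O(\rho_j)$, and with (10) this gives $y(1)\ge M_0-h/2-o(h)$.

In both cases the average over the two signs is at least $M_0+2^{-N-1}h$ for large $n$. By (13), after $N\ell$ steps,

$$\mathrm E\Delta_t(1)\ge M_0+\delta\epsilon,\qquad\delta=2^{-N-2}\theta/K_0 .$$

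Finally apply (11) to $\mathrm E\Delta_t$ on the last $\ell$ steps, with $x'=1$. Every coordinate ends the round with mean at least $M+\delta\epsilon/2-o(\epsilon)$.

*All rounds.* These estimates are uniform over the rounds in $[n,2n)$. Together the rounds raise the smallest mean by at least a constant multiple of $n\epsilon a_1\ge1/K_0$. This contradicts $\mathrm E\Delta_t\to0$. □

## Conclusions

The fixed contraction factor in the theorem of Jaakkola et al. (1994) can be replaced by a comparison between the margin of each sweep and the bias created by its noise. No restriction on the order of updates and no higher moments are needed. The comparison is exact for deterministic schedules with bounded loads and nondecreasing factors, and it is the best condition expressible through bounds on margin, noise, and load. For regular schedules the exact condition also involves the ratios of consecutive learning rates.

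We have not characterized each individual schedule that is both irregular and of unbounded load, and we have not treated outdated information. The counterexample in Theorem 4 uses rare jumps that are large relative to $\sigma_n$, so its threshold need not be necessary under stronger assumptions on the noise.

## Proof of Theorem 1

The proof has two ingredients. Lemma 3 reduces the problem to a recursion with additive noise. Lemma 4 splits this noise into a bounded part, which the margin can absorb, and an overflow.

We use two standard facts (Hall & Heyde, 1980, Chapter 2). A series of martingale differences converges w.p.1 where its conditional variances are summable. A nonnegative adapted series converges w.p.1 where its conditional means are summable.

Given a noise array, a number $\eta\in(0,1]$, and a starting time $m$, define $Z^m_m=0$ and

$$Z^m_{n+1}(x)=(1-a_n(x))Z^m_n(x)+a_n(x)\big[\max Z^m_n-\eta\epsilon_n\big]+\zeta_n(x). \tag{14}$$

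Call a sample path *$\eta$-stable* if

$$\lim_{m\to\infty}\sup_{n\ge m}\max Z^m_n=0,\qquad\text{and}\qquad\lim_{n\to\infty}\max Z^m_n=-\infty\ \text{ for all large }m. \tag{15}$$

**Lemma 3** *Suppose that, for every noise array and every $\eta\in(0,1]$, almost every path is $\eta$-stable. Then every relaxation process with the given schedule converges to zero w.p.1.*

**Proof.** We square the process and then rescale it, using a device of Jaakkola et al. (1994) and Tsitsiklis (1994). Let $X_n(x)=\Delta_n^2(x)$ and $\bar X_n=\max X_n$. Set $G_0=1+\bar X_0$. Put $G_{n+1}=G_n$ if $\bar X_{n+1}\le G_n$, and $G_{n+1}=2\bar X_{n+1}$ otherwise. Thus $G_n\ge\max(1,\bar X_n)$.

Write $\mu_n=\mathrm E_n\Delta_{n+1}$, $\nu_n=\Delta_{n+1}-\mu_n$, and $K=12\sqrt C$. By (5), $\mathrm E_n\nu_n^2(x)\le4C\sigma_n^2(x)G_n$. When $b_n,\kappa_n\le1$, inequality (4) gives $|\mu_n(x)|\le3\sqrt{G_n}$. Hence

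$$\zeta_n(x)=\frac{2\mu_n(x)\nu_n(x)}{KG_n}\,\mathbf 1\{b_n\le1,\ \kappa_n\le1\}$$

is a noise array. Square (4), using convexity with the weights $1-a_n(x)$, $a_n(x)\gamma_n$, and $a_n(x)\epsilon_n$. For all large $n$ we obtain

$$\frac{X_{n+1}(x)}{G_n}\le(1-a_n(x))\frac{X_n(x)}{G_n}+a_n(x)\Big[\frac{\bar X_n}{G_n}-\epsilon_n\Big(\frac{\bar X_n}{G_n}-\kappa_n^2\Big)\Big]+K\zeta_n(x)+f_n, \tag{16}$$

where $f_n=8b_n+\sum_x\nu_n^2(x)/G_n$.

W.p.1 we have $\kappa_n\to0$, $\zeta_n\to0$, $\sum_nf_n<\infty$, and $\eta$-stability for all rational $\eta\in(0,1]$. Fix such a path and such an $\eta$ with $\theta=2K\eta\le1/2$.

Let $m$ be large, and suppose that $G_m=\dots=G_{n-1}=G$. If $m\le l\le n$ and $\bar X_t/G\ge\theta$ for all $l\le t<n$, then $\bar X_t/G-\kappa_t^2\ge K\eta$ at these times. Comparing (16) with (14) by induction gives

$$\frac{\bar X_n}G\le\frac{\bar X_l}G+K\max Z^l_n+\sum_{t\ge l}f_t. \tag{17}$$

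Take the smallest such $l$. Either $l=m$, or $\bar X_{l-1}/G<\theta$. In the second case (16) gives

$$\bar X_l/G\le\theta+\kappa_{l-1}^2+K\|\zeta_{l-1}\|+f_{l-1}.$$

By the first part of (15), there are therefore numbers $\delta_m\to0$, independent of $n$, such that

$$\bar X_n/G\le\max\{\bar X_m/G,\ \theta\}+\delta_m. \tag{18}$$

If the scale changes at a late time $m$, then $\bar X_m/G_m=1/2$, and (18) shows that it never changes again. So $G_n$ is eventually equal to a constant $G$. Since $\bar X_n\ge0$, inequality (17) and the second part of (15) imply that $\bar X_m/G<\theta$ for infinitely many $m$. Now (18) gives $\limsup_n\bar X_n/G\le\theta$, and $\theta$ can be taken arbitrarily small. □

The next construction is a *buffer* with content $w$, capacity $\tau$, drain $d$, and overflow $o$. It is a discrete form of the play operator. The relation between the output of this operator and quadratic variation is studied by Łochowski (2017). The use of a quadratic potential to bound the content goes back to Kingman (1962).

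**Lemma 4** *Let $w,\tau',\tau,d,\sigma$ be $P_n$-measurable, with $\tau',\tau>0$, $0\le w\le\tau'$, and $d\ge0$. Let $\zeta$ be $P_{n+1}$-measurable, with $\mathrm E_n\zeta=0$ and $\mathrm E_n\zeta^2\le\sigma^2$. Define*

$$w^+=\min\{\tau,(w+\zeta-d)_+\},\qquad o=(w+\zeta-d-\tau)_+ .$$

*Then*

$$\zeta\le w^+-w+d+o, \tag{19}$$

*and there is a $P_{n+1}$-measurable $\chi$, with $\mathrm E_n\chi=0$ and $\mathrm E_n\chi^2\le\sigma^2$, such that*

$$o+\frac{dw}{\tau'}\le\frac{w^2}{2\tau'}-\frac{(w^+)^2}{2\tau}+\frac{\sigma^2}{2\tau}+\frac{d^2}{2\tau'}+(\tau'-\tau)_++\chi. \tag{20}$$

**Proof.** Inequality (19) follows from $w^++o=(w+\zeta-d)_+$.

Let $\psi_\tau(t)=\max_{0\le p\le1}(pt-\tau p^2/2)$. This function is 1-Lipschitz, its derivative is $(1/\tau)$-Lipschitz, and

$$\psi_\tau(w+\zeta-d)=o+\frac{(w^+)^2}{2\tau}.$$

Let $\chi$ be this variable minus its conditional mean. The first Lipschitz property gives $\mathrm E_n\chi^2\le\sigma^2$. The second gives

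$$\mathrm E_n\psi_\tau(w+\zeta-d)\le\psi_\tau(w-d)+\frac{\sigma^2}{2\tau}.$$

Finally, $\psi_\tau(w-d)\le\psi_{\tau'}(w-d)+(\tau'-\tau)_+\le(w-d)^2/(2\tau')+(\tau'-\tau)_+$. Expanding the square yields (20). □

**Proof of Theorem 1.** Fix a noise array and $\eta\in(0,1]$. By Lemma 3 it suffices to verify (15).

*The capacities.* The quantities $g_k,s_k,L_k$ are not known when sweep $k$ begins. We use their running values, as is done in tuning on-line learning algorithms (Auer, Cesa-Bianchi, & Gentile, 2002). Write $\bar a_n=\max_xa_n(x)$. For $n\in I_k$ let

$$v_n=\sum_{t=T_k}^n\sum_x\sigma_t^2(x),\qquad\ell_n=\sum_{t=T_k}^n\bar a_t,\qquad e_n=\frac\eta2\min_{T_k\le t\le n}\epsilon_t,$$

$$\lambda_n=\big(\max\{1,\min(\ell_n,\ v_n/e_n^2)\}\big)^{1/2},\qquad\tau_n=\sqrt{v_n}/\lambda_n\le s_k .$$

These variables are $P_n$-measurable. Within the sweep $\lambda_n$ is nondecreasing, and its last value $\Lambda_k\ge1$ satisfies

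$$s_k\Lambda_k\le s_k+2r_k/\eta. \tag{21}$$

In the following sums $n$ runs over the steps of $I_k$ with $v_n>0$. At the first such step we read $\tau_{n-1}$ as $\tau_n$. We claim that

$$\sum_n\sum_x\frac{\sigma_n^2(x)}{\tau_n}\le2s_k\Lambda_k,\qquad\sum_n(\tau_{n-1}-\tau_n)_+\le s_k,\qquad\sum_n\bar a_n(\tau_n-e_n)_+\le2s_k\Lambda_k. \tag{22}$$

The first bound follows from $(v-v')/\sqrt v\le2(\sqrt v-\sqrt{v'})$ for $0\le v'\le v$. The second follows from $\tau_{n-1}-\tau_n\le s_k(1/\lambda_{n-1}-1/\lambda_n)$.

For the third, suppose $\tau_n>e_n$. Then $\lambda_n^2<v_n/e_n^2$, which forces $\lambda_n^2\ge\ell_n$. At such steps $\tau_n\le s_k/\sqrt{\ell_n}$ and $\ell_n\le\Lambda_k^2$. The sum of $\bar a_n/\sqrt{\ell_n}$ over the steps with $0<\ell_n\le\Lambda_k^2$ is at most $2\Lambda_k$, which proves the claim.

*One sweep.* Give each coordinate a buffer $w_n(x)$ that is empty at the start of the sweep. While $v_n=0$ there is no noise, and we leave the buffers empty. At the other steps apply Lemma 4 with input $\zeta_n(x)$, with $\tau'=\tau_{n-1}$ and $\tau=\tau_n$, and with $d=0$. Denote the resulting variables by $o_n(x)$ and $\chi_n(x)$, and set them to zero when $v_n=0$.

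Let $Z$ be any solution of (14), and put $U_n=Z_n-w_n$. Use (19), the inequality $w_n\ge0$, and $\eta\epsilon_n\ge e_n+\eta g_k/2$. They give

$$U_{n+1}(x)\le(1-a_n(x))U_n(x)+a_n(x)\Big[\max U_n-\frac{\eta g_k}2\Big]+D_n,$$

where

$$D_n=\sum_{x'}o_n(x')+\bar a_n(\|w_n\|-e_n)_+\ge0 .$$

By induction, for $T_k\le m\le n\le T_{k+1}$,

$$U_n(x)\le\max Z_m+\sum_{m\le t<n}D_t-\frac{\eta g_k}2\Big(1-\prod_{m\le t<n}(1-a_t(x))\Big).$$

Over a full sweep the product is at most $1/2$. Let $\Gamma_k=s_k+\sum_{n\in I_k}D_n$. Since $\|w_n\|\le s_k$, we conclude that

$$\max Z_n\le\max Z_m+\Gamma_k,\qquad\max Z_{T_{k+1}}\le\max Z_{T_k}+\Gamma_k-\frac{\eta g_k}4. \tag{23}$$

To bound $\Gamma_k$, sum (20) over the sweep, so that the quadratic terms telescope. Also use $\|w_n\|\le\tau_n+(\tau_{n-1}-\tau_n)_+$. With (22) this gives

$$\Gamma_k\le(N+5)\,s_k\Lambda_k+\sum_{n\in I_k}\sum_x\chi_n(x). \tag{24}$$

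*All sweeps.* For any $\theta\in(0,1]$, definition (6) and $L_k\ge1$ imply $s_k\le\theta g_k+r_k/\theta$. Since $r_k$ is negligible, so is $s_k$. The series $\sum_n\chi_n(x)$ converges w.p.1, because $\mathrm E_n\chi_n^2(x)\le\sigma_n^2(x)$. By (21) and (24), there are therefore w.p.1 numbers $\delta_i\to0$ such that

$$\sum_{k=i}^j\Gamma_k\le\delta_i\Big(1+\sum_{k=i}^jg_k\Big)\qquad\text{for all }j\ge i.$$

For $m\in I_i$ and $m\le n\in I_j$, inequality (23) and $g_k\le1$ now give

$$\max Z^m_n\le3\delta_i-\Big(\frac\eta4-\delta_i\Big)\sum_{i<k<j}g_k .$$

Since $\sum_kg_k=\infty$, both parts of (15) follow. □

## Proof of sufficiency in Theorem 4

We again verify (15) for a fixed noise array and a fixed $\eta$. This time the overflow is passed to a second buffer, which is drained by the contraction of the faster coordinates.

Work on a block $[n,2n)$, where $n$ is a large power of two. Let $a_j,\sigma_j,\rho_j,\epsilon$ and the labels be those at time $n$. Constants in $O(\cdot)$ depend only on $N$ and $K_0$. Define $\omega>0$ by

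$$\omega^3=\max_j\max\Big\{\frac{\sigma_j^2}{\epsilon^2\rho_ja_1},\ n\sigma_j^2\Big\}.$$

By (12), $\omega\to0$ as $n\to\infty$.

For each $j\ge2$ choose $i(j)<j$ with $\rho_j=a_{i(j)+1}/a_{i(j)}$, and let $B_j=\{i(j)+1,\dots,N\}$. Then $j\in B_j$ and $1\notin B_j$. Put

$$v_j=\sigma_j^2+\sigma_1^2,\qquad\tau=\omega\epsilon,\qquad d_j=\omega\epsilon\,a_{i(j)+1},\qquad H_j=\omega\min(1,\epsilon\rho_j).$$

Since $\rho_1\le\rho_j$, we have $v_j\le2\omega^3\min(\epsilon^2\rho_ja_1,\ 1/n)$. We also have $\rho_ja_1\le a_{i(j)+1}$, $d_j\le a_j\le\sigma_j$, and $1/n\le K_0\epsilon a_1$. It follows that

$$\frac{v_j}\tau=O(d_j),\qquad\frac{d_j}{H_j}\ge a_{i(j)},\qquad\frac{v_j+d_j^2}{H_j}=O(\omega^2\epsilon a_1). \tag{25}$$

*The buffers.* For each $j\ge2$ use two buffers, both empty at time $n$.

The first has input $\zeta_t(j)-\zeta_t(1)$, constant capacity $\tau$, and no drain. Denote its content, overflow, and martingale difference by $w_t(j)$, $o_t(j)$, and $\chi_t(j)$.

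The second has input $\chi_t(j)$, constant capacity $H_j$, and drain $d_j$. Denote the corresponding variables by $h_t(j)$, $o'_t(j)$, and $\chi'_t(j)$.

Both inputs have conditional variance $O(v_j)$. Let $\Phi_t(j)=h_t(j)-w_t^2(j)/(2\tau)$. Combining (20) for the first buffer, (19) for the second, and (25), we get

$$0\le o_t(j)\le\Phi_{t+1}(j)-\Phi_t(j)+O(d_j)+o'_t(j).$$

Set $w_t(1)=o_t(1)=0$ and

$$R_t(x)=w_t(x)+\sum_{j:\,x\in B_j}\Phi_t(j).$$

For every $x$ we have $o_t(x)\le\sum_{j:\,x\in B_j}o_t(j)$. Moreover $d_j\le\omega\epsilon a_x$ whenever $x\in B_j$. So (19) for the first buffer gives

$$\zeta_t(x)\le\zeta_t(1)+R_{t+1}(x)-R_t(x)+O(\omega\epsilon a_x)+\sum_jo'_t(j). \tag{26}$$

*The drift.* From the definition of $R_t$,

$$\max R_t-R_t(x)\le O(\tau)+\sum_{j:\,x\notin B_j}h_t(j).$$

If $x\notin B_j$, then $a_t(x)\le K_0a_{i(j)}\le K_0d_j/H_j$. Let $Z$ solve (14), and put $U_t=Z_t-R_t$. These estimates and (26) yield

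$$U_{t+1}(x)\le\max U_t-\eta\,a_t(x)\epsilon_t+O(\omega\epsilon a_x)+\zeta_t(1)+K_0\sum_j\Big[o'_t(j)+\frac{d_jh_t(j)}{H_j}\Big].$$

By (20) for the second buffer and (25), the bracket is at most

$$\frac{h_t^2(j)-h_{t+1}^2(j)}{2H_j}+O(\omega^2\epsilon a_1)+\chi'_t(j).$$

We have $a_t(x)\epsilon_t\ge\epsilon a_x/K_0^2$ and $a_x\ge a_1$. For large $n$, half of the negative drift therefore absorbs both $O(\cdot)$ terms. Take the maximum over $x$ and sum over time. Since $\|R_t\|$ and $h_t^2(j)/H_j$ are $O(\omega)$, we obtain, for $n\le m\le m'\le2n$,

$$\max Z_{m'}\le\max Z_m-\frac{\eta\,(m'-m)\,\epsilon a_1}{2K_0^2}+O(\omega)+\sum_{m\le t<m'}\Big[\zeta_t(1)+K_0\sum_j\chi'_t(j)\Big].$$

*All blocks.* The last summands are martingale differences with conditional variance $O(\sum_x\sigma_t^2(x))$, so their series over all blocks converges w.p.1. On every late complete block, the drift and the $O(\omega)$ term together contribute at most $-\eta/(4K_0^3)$. An interval of time contains at most two incomplete blocks, and on these the same terms contribute at most $O(\omega)$, which tends to zero. Both parts of (15) follow, and Lemma 3 completes the proof. □
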